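\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\I}{\mathbf 1}
\newcommand{\tb}{\tilde\beta}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The distribution of the Gini cograduation estimator of the regression slope under arbitrary designs and continuous errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model $Y_i=\alpha+\beta x_i+\epsilon_i$, $i=1,\ldots,N$, let $\tb$ be the estimator of $\beta$ obtained from Gini's cograduation index. Cifarelli proved that $\tb$ is asymptotically normal for smooth error densities and regular designs. Here it is shown that, for every continuous error law and all distinct $x_i$, the distribution function of $\tb-\beta$ is within $K/\sqrt N$ of $\Phi\circ h_N$, where $h_N$ is a rescaled mean of the index and $K$ is an absolute constant. The order $N^{-1/2}$ is optimal. For square integrable error densities, a necessary and sufficient condition on the design for asymptotic normality is obtained, and all possible limit laws are determined. For equally spaced $x_i$, the limit of $N^{3/2}(\tb-\beta)$ is found for every continuous error law.
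\end{abstract}

\section{Introduction and summary}

The observations are assumed to follow the model
$$Y_i=\alpha+\beta x_i+\epsilon_i,\qquad i=1,\ldots,N,\quad N\ge2,$$
in which
\begin{enumerate}
\item[a)] the design $x_1<\cdots<x_N$ is given, and may change with $N$;
\item[b)] the errors are iid, with a continuous distribution function $F$;
\item[c)] the slope $\beta$ is to be estimated.
\end{enumerate}

Theil ([2]) and Sen ([3]) estimate $\beta$ by bringing Kendall's $\tau$ between residuals and design points to zero. Cifarelli ([1]) used Gini's cograduation index instead, and found that the resulting estimator $\tb$ is more efficient for several heavy-tailed laws. The idea was carried over to another measure of association by Borroni and Cifarelli ([4]).

The main result of [1] (Theorems 2 and 3) rests on the following assumptions. The errors have an absolutely continuous density $f$ supported on the whole line, with finite Fisher information and $\int|f'|<\infty$. With $s_x^2=\sum(x_i-\bar x)^2$, Noether's condition $\max(x_i-\bar x)^2/s_x^2\to0$ holds. The limit
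$$\psi(v)=\lim_{N\to\infty}\frac1{N^{3/2}s_x}\sum_{i\le Nv}(x_i-\bar x)(Nv-i)$$
exists, and $C=\int[\psi(1-F)-\psi(F)]f'$ is not zero. The conclusion is that $s_x(\tb-\beta)$ is asymptotically normal with mean zero and variance $1/(24C^2)$. No error bound is given. Uniform and exponential errors are excluded, and so are rapidly growing designs, for which $C=0$.

Some neighbouring results are known. At the true slope the index is a permutation statistic, and Bolthausen's theorem ([5]) gives its rate of convergence. The law of $\tb$, however, depends on the index at the other slopes. Under near alternatives, rates for simple linear rank statistics were obtained by Hu\v skov\'a ([6]), but Gini's index is not of that form. For the Theil--Sen estimator, Peng, Wang and Wang ([7]) treated arbitrary error laws and exhibited a non-normal limit. Sarathy and Vadhan ([8]) proved a Berry--Esseen bound for the underlying Kendall statistic, for general designs and symmetric errors. These two papers are the closest in aim to the present one. Kendall's statistic is a sum over pairs of observations, a structure which Gini's index lacks.

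In this paper all the assumptions of [1] listed above are removed. After the notation of section 2, it is shown in section 3 that
$$\sup_b\big|P\{\tb-\beta\le b\}-\Phi(h_N(b))\big|\le K/\sqrt N$$
under a) and b) alone, and that this order cannot be improved. Here $\Phi$ is the standard normal distribution function, $K$ is absolute, and $h_N$ is a multiple of the mean of the index. Section 4 deals with square integrable densities. It describes all the limit laws of $\tb$ and characterizes the designs giving a normal limit. Noether's condition turns out to be neither necessary nor sufficient. Section 5 settles the design $x_i=i$ for every continuous $F$. The estimate for the index, on which everything depends, is proved in the Appendix.

\section{Problem settings}

Let $R_i(b)$ be the rank of $Y_i-bx_i$ among the $N$ residuals, and put
$$u_i=\frac{i-1/2}N,\qquad J(u,v)=|1-u-v|-|u-v|,\qquad S(b)=\sum_{i=1}^NJ\Big(u_i,\frac{R_i(b)-1/2}N\Big).$$
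Gini's index equals $2NS(b)/D$, where $D=N^2$ for even $N$ and $D=N^2-1$ for odd $N$. By section 3 of [1], $S$, taken right continuous, is a non-increasing step function which starts positive and ends negative. The estimator is
$$\tb=\tfrac12\big[\sup\{b:S(b)>0\}+\inf\{b:S(b)<0\}\big].$$
As usual for estimators of Hodges--Lehmann type ([9]),
\begin{equation}\label{inv}
\{S(b)<0\}\subseteq\{\tb\le b\}\subseteq\{S(b)\le0\}.
\end{equation}

On the unit square $J$ is symmetric, bounded by 1, and 2-Lipschitz in each argument. Moreover $J(u,1-v)=-J(u,v)$ and $\iint J^2=1/6$. Let $w(v)=\min(v,1-v)$. For $v\ne u,1-u$ the derivative of $J$ in $v$ is
\begin{equation}\label{J2}
J_2(u,v)=2\big[\I\{1-u<v\}-\I\{u<v\}\big]=2\,\sgn(u-\tfrac12)\,\I\{w(u)<w(v)\}.
\end{equation}

Define
$$h_N(b)=-\sqrt{6/N}\;\E S(\beta+b).$$
This function does not depend on $\alpha$ or $\beta$, is non-decreasing, and vanishes at zero.

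The design will be centred at its median:
$$d_i=x_i-x_{\lceil N/2\rceil},\qquad d(u)=d_{\lceil Nu\rceil}\quad(0<u<1).$$
Thus $d$ is non-decreasing and $d(1/2)=0$. Finally, let $H_b(y)=\int_0^1F(y+b\,d(u))\,du$ and
\begin{equation}\label{gamma}
\gamma_N(b)=4\int_{\mathbb R}\int_0^1\I\{w(u)<w(H_b(y))\}\,\big|F(y+b\,d(u))-F(y)\big|\,du\,dH_b(y).
\end{equation}
The letter $K$ denotes absolute constants, not always the same.

\section{Normal approximation for every sample size}

The following theorem is proved in the Appendix. Its second part gives an explicit approximation of $h_N$.

\begin{theorem}\label{t1}
For every $N\ge2$, every design, every continuous $F$ and all real $b,z$,
\begin{equation}\label{BE}
\Big|P\big\{\sqrt{6/N}\,S(\beta+b)+h_N(b)\le z\big\}-\Phi(z)\Big|\le\frac{K(1+|h_N(b)|)}{\sqrt N}\,e^{-|z|},
\end{equation}
\begin{equation}\label{mean}
\Big|h_N(b)-\sgn(b)\sqrt{3N/2}\;\gamma_N(b)\Big|\le K\big(N^{-1/2}+\gamma_N(b)^{1/2}\big).
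\end{equation}
\end{theorem}

\begin{theorem}\label{t2}
For every $N\ge2$, every design and every continuous $F$,
\begin{equation}\label{main}
\sup_b\big|P\{\tb-\beta\le b\}-\Phi(h_N(b))\big|\le\frac K{\sqrt N}.
\end{equation}
\end{theorem}

\begin{proof}
By taking left limits, (\ref{BE}) also holds with ``$<z$'' in place of ``$\le z$''. Put $z=h_N(b)$, and use (\ref{inv}) together with $(1+|z|)e^{-|z|}\le1$.
\end{proof}

\begin{proposition}
Let $\Delta_N$ be the supremum of the left side of (\ref{main}) over all designs, for $F$ uniform on $(0,1)$. Then $\limsup\sqrt N\Delta_N>0$.
\end{proposition}

\begin{proof}
Let $T_n$ have the law of $\sqrt{6/n}\,S(\beta)$ for sample size $n$. This law is symmetric. An expansion of the kind used by Hoeffding ([10]) gives
\begin{equation}\label{ten}
\E T_n^{10}=945+O(1/n).
\end{equation}
Indeed, $S(\beta)=\sum_ia_{iR_i}$, where $R$ is a uniform permutation and $a_{ir}=J(u_i,u_r)$ has zero row and column sums. Hence
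$$\E S(\beta)^{10}=\sum_{\mathcal P}\frac{(n-|\mathcal P|)!}{n!}\sum_{\mathbf i,\mathbf r}\prod_{t=1}^{10}a_{i_tr_t},$$
where $\mathcal P$ runs over the partitions of $\{1,\ldots,10\}$, and $\mathbf i,\mathbf r$ both have $\mathcal P$ as their exact pattern of equal coordinates. By inclusion--exclusion, the inner sum is a fixed linear combination of sums in which $\mathbf i$ and $\mathbf r$ are only required to be constant on the blocks of coarsenings $\mathcal P'$ and $\mathcal P''$ of $\mathcal P$. Such a sum vanishes if $\mathcal P'$ or $\mathcal P''$ has a singleton. Otherwise it contributes $O(n^{|\mathcal P'|+|\mathcal P''|-|\mathcal P|})$, which is $O(n^4)$ unless $\mathcal P=\mathcal P'=\mathcal P''$ is one of the 945 pairings. Each pairing contributes $(n/6)^5+O(n^4)$, because $\sum a_{ir}^2=n^2/6+O(n)$. This proves (\ref{ten}).

Now take $N=n+2k$ and $b=-1$. Let the first $k$ and the last $k$ gaps of the design exceed 1, and let the middle $n$ points coalesce. The outer ranks then equal their indices, and in the limit the middle ranks form a uniform permutation. So the law of $NS(\beta-1)$ tends to that of $n^{3/2}T_n/\sqrt6+2k(n+k)$. By (\ref{inv}),
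$$P\{T_n\le-z_k\}\ge\Phi\big(-z_k(n/N)^{3/2}\big)-\Delta_N,\qquad z_k=2\sqrt6\,k(n+k)n^{-3/2}.$$
Fix $z>0$ and let $k$ be the least integer with $z_k\ge z$. Then $k\sim z\sqrt n/(2\sqrt6)$ and $z_k\le z+(2\sqrt6+o(1))/\sqrt n$, while $(n/N)^{3/2}=1-3k/n+O(1/n)$. If $\Delta_N=o(N^{-1/2})$, it follows that
$$\liminf_n\sqrt n\,\big[P\{T_n\le-z\}-\Phi(-z)\big]\ge\tfrac{\sqrt6}4(z^2-8)\Phi'(z).$$
By (\ref{BE}) with $b=0$, the sequence on the left is bounded in absolute value by $Ke^{-z}$. Since $\E T_n^{10}=20\int_0^\infty z^9P\{T_n\le-z\}\,dz$, Fatou's lemma gives
$$\liminf_n\sqrt n\,(\E T_n^{10}-945)\ge5\sqrt6\int_0^\infty z^9(z^2-8)\,d\Phi=10\sqrt6\int_0^\infty z^9\,d\Phi>0,$$
which contradicts (\ref{ten}).
\end{proof}

\section{The asymptotic distributions of $\tb$}

Throughout this section $F$ is fixed and has a density $f\in L^2(\mathbb R)$. By Theorem \ref{t2}, only the deterministic function $h_N$ remains to be studied. Put
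$$\Psi(u,\theta)=\int_{w(F(y))>w(u)}|F(y+\theta)-F(y)|\,f(y)\,dy,\qquad q(u)=\int_{w(F(y))>w(u)}f^2(y)\,dy,$$
and $L(x)=P\{|\epsilon_1-\epsilon_2|\le x\}$ for $0\le x\le\infty$. The function $L$ is positive for $x>0$. It is Lipschitz, as the density of $\epsilon_1-\epsilon_2$ is at most $\int f^2$.

Since $\|F(\cdot+\theta)-F\|_2\le|\theta|\,\|f\|_2$, every $k\in L^1\cap L^2$ satisfies
\begin{equation}\label{CS}
\int|F(y+\theta)-F(y)|\,|k(y)|\,dy\le\min(1,|\theta|)\,\big(\|k\|_1+\|f\|_2\|k\|_2\big).
\end{equation}
For $k=f\I_E$ the last factor tends to zero as $\int_Ef\to0$. Also $\|F(\cdot+\theta)-F-\theta f\|_2=o(\theta)$, by continuity of translations in $L^2$, and $\int|F(y+\theta)-F(y)|\,dF=L(|\theta|)/2$. Therefore
\begin{align}
\Psi(u,\theta)&=|\theta|\,(q(u)+o(1))&&\text{as }\theta\to0,\text{ uniformly in }u,\label{small}\\
\Psi(u,\theta)&=\tfrac12L(|\theta|)+o(1)\min(1,|\theta|)&&\text{as }w(u)\to0,\text{ uniformly in }\theta.\label{large}
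\end{align}
Define
$$h_N^*(b)=\sgn(b)\,2\sqrt{6N}\int_0^1\Psi(u,b\,d(u))\,du,\qquad\lambda_N(b)=\frac1{\sqrt N}\sum_{i=1}^N\min(1,|bd_i|),$$
and note that $\lambda_N(tb)\le\max(1,|t|)\,\lambda_N(b)$.

\begin{lemma}\label{l1}
There are positive constants $c_F,C_F$ with $c_F\lambda_N\le|h_N^*|\le C_F\lambda_N$. A sequence $h_N(b_N)$ is bounded if and only if $\lambda_N(b_N)$ is bounded, and in that case $h_N(b_N)=h_N^*(b_N)+o(1)$.
\end{lemma}

\begin{proof}
The upper bound follows from (\ref{CS}). For $w(u)\le1/4$ one has $\Psi(u,\theta)\ge\Psi(1/4,\theta)$. This is at least a positive multiple of $\min(1,|\theta|)$, by (\ref{small}) and monotonicity on each side of $\theta=0$. As $|d(u)|$ grows when $u$ moves away from $1/2$, these $u$ account for at least half of $\int_0^1\min(1,|b\,d(u)|)\,du$. The lower bound follows.

Let $\lambda_N(b_N)$ be bounded, and write $H=H_{b_N}$. Then $b_Nd(u)\to0$ in measure, so $H'\to f$ in $L^1$ and in $L^2$. In (\ref{gamma}), first replace $dH$ by $dF$, and then replace $H$ by $F$ in the indicator. For each $u$, the second change affects a set of $F$-measure at most $4\|H-F\|_\infty\to0$. By (\ref{CS}), the total error is $o(1)\lambda_N(b_N)/\sqrt N$. In particular $\gamma_N(b_N)\to0$, and (\ref{mean}) gives $h_N(b_N)=h_N^*(b_N)+o(1)$.

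Finally, let $\lambda_N(b_N)\to\infty$ along a subsequence. Given $M$, choose $b_N'$ between 0 and $b_N$ with $\lambda_N(b_N')=M$. Then $|h_N(b_N)|\ge|h_N(b_N')|\ge c_FM-o(1)$, so $h_N(b_N)$ is unbounded.
\end{proof}

Call $(a,\nu)$ \emph{admissible} if $0\le a<\infty$ and $\nu$ is a measure on $(0,\infty]$ with $\int\min(1,x)\,\nu(dx)<\infty$. For such a pair let
$$\ell_{a,\nu}(t)=at+\sqrt6\,\sgn(t)\int_{(0,\infty]}L(|t|x)\,\nu(dx),\qquad t\ne0.$$
Given scale constants $\sigma_N>0$, define on $(0,\infty]$ the measures
$$\nu_N(E)=N^{-1/2}\,\#\{i:\sigma_N|d_i|\in E\}.$$

\begin{lemma}\label{l2}
Let $\lambda_N(\sigma_N)$ be bounded. Every subsequence contains a further one along which, for some admissible $(a,\nu)$, $\nu_N\to\nu$ vaguely on $(0,\infty]$ and $h_N(t\sigma_N)\to\ell_{a,\nu}(t)$ for all $t\ne0$.
\end{lemma}

\begin{proof}
The integrals $\int\min(1,x)\,d\nu_N=\lambda_N(\sigma_N)$ are bounded, and the functions
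$$a_N(\eta)=2\sqrt{6N}\int_{\sigma_N|d(u)|\le\eta}\sigma_N|d(u)|\,q(u)\,du,\qquad0<\eta\le1,$$
are non-decreasing and uniformly bounded. By Helly's theorem one may assume that $\nu_N\to\nu$ vaguely and $a_N(\eta)\to a(\eta)$ for all $\eta$. With $a=a(0+)$, the pair $(a,\nu)$ is admissible.

Take $\eta$ which is not an atom of $\nu$, and split the integral defining $|h_N^*(t\sigma_N)|$ at $\sigma_N|d(u)|=\eta$. By (\ref{small}), the part with $\sigma_N|d(u)|\le\eta$ equals $|t|a_N(\eta)$, up to an error which tends to zero with $\eta$, uniformly in $N$. The remaining $u$ form at most two intervals at the ends of $(0,1)$, of total length $O(N^{-1/2})$. By (\ref{large}), they contribute
$$\sqrt6\int_{(\eta,\infty]}L(|t|x)\,\nu_N(dx)+o(1)\longrightarrow\sqrt6\int_{(\eta,\infty]}L(|t|x)\,\nu(dx).$$
Let $\eta\to0$ and apply Lemma \ref{l1}.
\end{proof}

\begin{theorem}\label{t3}
Let $f\in L^2$. A probability law other than the unit mass at zero is the limit law of $(\tb-\beta)/\sigma_N$, for some sequence of designs and some $\sigma_N>0$, if and only if its distribution function is $\Phi(\ell_{a,\nu}(t))$ for $t\ne0$, where $(a,\nu)$ is admissible and either $a>0$ or $\nu$ has infinite mass.
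\end{theorem}

In particular, all these limit laws are symmetric, even if $F$ is not.

\begin{proof}
Consider such a limit law. Its distribution function has a continuity point $t>0$ where it is less than 1, or one $t<0$ where it is positive. Since $t\,h_N(t\sigma_N)\ge0$, Theorem \ref{t2} shows that $h_N(t\sigma_N)$ is bounded. By Lemma \ref{l1}, so is $\lambda_N(\sigma_N)$. Lemma \ref{l2} and Theorem \ref{t2} give the stated form, the last condition being equivalent to $\ell_{a,\nu}(t)\to\infty$ as $t\to\infty$.

Conversely, let $(a,\nu)$ be given, and put $Q(s)=\sup\{x>0:\nu([x,\infty])\ge s\}$ for $s>0$, with $\sup\emptyset=0$. The function $Q$ is non-increasing, and the image of Lebesgue measure under $Q$, restricted to $(0,\infty]$, is $\nu$. Choose $\kappa\ge0$ with $2\sqrt6\,\kappa\int_0^1|u-\frac12|q(u)\,du=a$. Take $\sigma_N=1$ and
$$x_i=(\kappa N^{-3/2}+N^{-2})\,i+\I\{i>N-N^{3/4}\}\min\Big\{N,\,Q\Big(\frac{N+1-i}{\sqrt N}\Big)\Big\}.$$
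Then $\lambda_N(1)$ is bounded. By (\ref{small}), the indices $i\le N-N^{3/4}$ contribute $a|t|+o(1)$ to $|h_N^*(t)|$. To the other indices (\ref{large}) applies, and since $L$ is Lipschitz, their linear part can be dropped at a cost $O(N^{-1/4})$. By dominated convergence they contribute $\sqrt6\int_0^\infty L(|t|Q(s))\,ds+o(1)$. Hence $h_N(t)\to\ell_{a,\nu}(t)$, and Theorem \ref{t2} completes the proof.
\end{proof}

The designs with a normal limit can now be identified. Let $d_1^*\ge\cdots\ge d_N^*$ be the numbers $|d_i|$ in decreasing order, and put
$$A_N=2\sqrt{6N}\int_0^1\min\big\{|d(u)|,\,d^*_{\lceil\sqrt N\rceil}\big\}\,q(u)\,du.$$

\begin{theorem}\label{t4}
Let $f\in L^2$. Constants $c_N$ and $\sigma_N>0$ such that $(\tb-c_N)/\sigma_N$ is asymptotically standard normal exist if and only if
\begin{equation}\label{cond}
\frac{\sqrt N\,d_k^*}{\sum_{j\ge k}d_j^*}\longrightarrow0,\qquad k=\lceil\eta\sqrt N\rceil,\quad\text{for every }\eta>0.
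\end{equation}
In that case $A_N(\tb-\beta)$ is asymptotically standard normal.
\end{theorem}

\begin{proof}
Say that $\sigma_N$ is \emph{regular} if $\lambda_N(\sigma_N)$ is bounded away from 0 and $\infty$ and $\nu_N([\eta,\infty])\to0$ for all $\eta>0$. The latter requirement is equivalent to $\sigma_Nd^*_{\lceil\eta\sqrt N\rceil}\to0$ for all $\eta>0$. For a regular sequence, any $O(\sqrt N)$ indices contribute $o(1)$ to $\lambda_N(\sigma_N)$, because their contribution is at most $\nu_N([\eta,\infty])+O(\eta)$ for every $\eta$.

Condition (\ref{cond}) is equivalent to the existence of a regular sequence. Indeed, if $\sigma_N$ is regular, then $\sigma_Nd_k^*\to0$ and $N^{-1/2}\sigma_N\sum_{j\ge k}d_j^*\ge\lambda_N(\sigma_N)-o(1)$, which gives (\ref{cond}). Conversely, assume (\ref{cond}) and, for $N\ge3$, choose $\sigma_N$ with $\lambda_N(\sigma_N)=1$. For $j\ge k$ one has $\min(1,\sigma_Nd_j^*)\ge\min(1,\sigma_Nd_k^*)\,d_j^*/d_k^*$. Summing over $j\ge k$ shows that $\min(1,\sigma_Nd_k^*)$ is at most the ratio in (\ref{cond}), so $\sigma_N$ is regular.

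Let $\sigma_N$ be regular. The fewer than $\sqrt N$ indices with $|d_i|>d^*_{\lceil\sqrt N\rceil}$ contribute $o(1)$ both to $h_N^*(t\sigma_N)$ and to $\sigma_NA_N$. For all other indices (\ref{small}) applies, whence
$$h_N(t\sigma_N)=t\,\sigma_NA_N+o(1).$$
By Lemma \ref{l1}, $\sigma_NA_N$ is bounded away from 0 and $\infty$. Thus $1/A_N$ is regular too, and $h_N(t/A_N)\to t$. Theorem \ref{t2} gives the asymptotic normality of $A_N(\tb-\beta)$.

Finally, let $(\tb-c_N)/\sigma_N$ be asymptotically standard normal. As $P\{\tb\le\beta\}\to1/2$, one may take $c_N=\beta$. Then $h_N(t\sigma_N)\to t$, and by Lemma \ref{l1} $\lambda_N(\sigma_N)$ is bounded away from 0 and $\infty$. Every pair $(a,\nu)$ in Lemma \ref{l2} satisfies $\ell_{a,\nu}(t)=t$. By dominated convergence, $\int L(tx)\,\nu(dx)=o(t)$ as $t\to\infty$. Hence $a=1$ and the integral vanishes, that is, $\nu=0$. So $\sigma_N$ is regular.
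\end{proof}

\noindent\emph{Remark.} The assumptions of [1] imply those of Theorem \ref{t4}. They make $f$ bounded, hence square integrable. Moreover $C\ne0$ requires $\psi\not\equiv0$, so that $2\sum|d_i|\ge\sum|x_i-\bar x|\ge c\sqrt Ns_x$ for some $c>0$ and all large $N$. A median is within one standard deviation of the mean, so $\sum d_i^2\le2s_x^2$. Therefore $d_k^*\le s_x\sqrt{2/k}$ and $\sum_{j<k}d_j^*\le s_x\sqrt{2k}$, and the ratio in (\ref{cond}) is $O(N^{-1/4})$.

Noether's condition was not used here, and it is not necessary: (\ref{cond}) holds when $x_i=i$ for $i<N$, however large $x_N$ is.

\medskip
Three designs will illustrate the results. In each of them $\sum|x_i-\bar x|=o(\sqrt Ns_x)$, so $C=0$ and the limit theorem of [1] does not apply.

\medskip\noindent
1) \emph{$x_i=\exp(i^c)$, $0<c<1$.} Noether's condition holds for all these $c$. Since $\sum_{i\le n}x_i\sim n^{1-c}x_n/c$ and the median is negligible, the ratio in (\ref{cond}) has exact order $N^{c-1/2}$. Thus $\tb$ is asymptotically normal if and only if $c<1/2$, and then
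$$A_N\sim\frac{2\sqrt6}c\,N^{1/2-c}\exp(N^c)\int f^2.$$

\medskip\noindent
2) \emph{$x_i=\exp(\sqrt i)$.} Take $\sigma_N=\exp(-\sqrt N)$. Then $\sigma_Nx_{N-k}\le\exp(-k/(2\sqrt N))$, with asymptotic equality for $k=O(\sqrt N)$. Lemma \ref{l1} and (\ref{large}) give $h_N(t\sigma_N)\to\sqrt6\int_0^\infty L(te^{-s/2})\,ds$ for $t>0$, that is,
$$P\big\{e^{\sqrt N}(\tb-\beta)\le t\big\}\to\Phi\Big(2\sqrt6\int_0^t\frac{L(x)}x\,dx\Big).$$

\medskip\noindent
3) \emph{$x_i=\kappa^i$, $\kappa>1$.} This is the example of $C=0$ mentioned in [1]. Let $b=\pm\kappa^{t\sqrt N-N}$ with $t>0$. For the last $t\sqrt N+o(\sqrt N)$ indices $|bd_i|\to\infty$, and the others contribute $o(1)$ to $\lambda_N(b)$. Hence $h_N(b)\to\pm\sqrt6\,t$, and
$$P\Big\{\frac{N+\log_\kappa|\tb-\beta|}{\sqrt N}\le t\Big\}\to2\Phi(\sqrt6\,t)-1.$$
This limit does not depend on $F$.

\section{Equally spaced designs and asymptotic efficiency}

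For the design used in the efficiency comparisons of [1], the assumption $f\in L^2$ can be dropped as well. Let $B=\int F(1-F)f^2\in(0,\infty]$ if $F$ has a density $f$, and $B=\infty$ otherwise.

\begin{theorem}\label{t5}
Let $x_i=i$ and let $F$ be continuous. If $B<\infty$, then $N^{3/2}(\tb-\beta)$ is asymptotically normal with mean zero and variance $1/(24B^2)$. If $B=\infty$, it tends to zero in probability.
\end{theorem}

\begin{proof}
Fix $t\ne0$, and put $b=tN^{-3/2}$, $\tau=|t|/\sqrt N$ and $H=H_b$. Then $|b\,d(u)|=\tau(|u-\frac12|+O(1/N))$, $|b\,d(u)|\le\tau$, and $H\to F$ uniformly. Let $g_N(y)$ be the inner integral in (\ref{gamma}). It suffices to prove
\begin{equation}\label{eq}
\tau^{-1}\int g_N\,dH\to B.
\end{equation}
Indeed, (\ref{mean}) then gives $h_N(b)\to2\sqrt6\,Bt$, and Theorem \ref{t2} applies. Let $O=\{y:0<F(y)<1\}$.

Suppose first that $F$ has a density which is locally square integrable on $O$. On a compact interval $I\subset O$, both $H'\to f$ and $g_N/\tau\to F(1-F)f$ in $L^2(I)$, because $\int_{w(u)<w(v)}|u-\frac12|\,du=v(1-v)$. Thus $\tau^{-1}\int_Ig_N\,dH\to\int_IF(1-F)f^2$, which proves (\ref{eq}) when $B=\infty$.

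When $B<\infty$, the tails must be bounded too. Put $a_k=F(k\tau)$. The interval $(k\tau,(k+1)\tau]$ has $H$-mass at most $a_{k+2}-a_{k-1}$, and on it $g_N\le2a_{k+2}(a_{k+2}-a_{k-1})$. For $y_0\in O$, the Cauchy--Schwarz inequality gives
$$\int_{-\infty}^{y_0}g_N\,dH\le2\sum_{k\tau<y_0}\big(a_{k+2}^{3/2}-a_{k-1}^{3/2}\big)^2\le K\tau\int_{-\infty}^{y_0+2\tau}Ff^2.$$
The last integral tends to zero as $N\to\infty$ and then $y_0\downarrow\inf O$. The right tail is symmetric, and (\ref{eq}) follows.

In the remaining case $B=\infty$, and the restriction of $dF$ to some compact interval $I\subset O$ has no square integrable density. For large $N$, $w(H)\ge c$ on a fixed neighbourhood of $I$, with $0<c\le1/8$. There $g_N(y)\ge c[F(y+\tau/4)-F(y-\tau/4)]$. The set of $u$ with $|b\,d(u)|\le\tau/8$ eventually has measure at least $1/5$, so
$$\int g_N\,dH\ge\frac c5\int_I\big[F(y+\tau/8)-F(y-\tau/8)\big]\,dF(y)\ge\frac c5\sum_km_k^2,$$
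where $m_k$ is the $F$-mass of $I\cap(k\tau/8,(k+1)\tau/8]$. Now $8\tau^{-1}\sum m_k^2$ is the squared $L^2$ norm of the histogram with these masses. If it were bounded along a subsequence, a weak limit in $L^2$ would be a density for the restriction of $dF$ to $I$. Hence it tends to infinity, and (\ref{eq}) holds.
\end{proof}

Theorem \ref{t5} gives, for instance, a non-degenerate normal limit for $\chi^2_1$ errors, whose density is not in $L^2$. If $F$ has finite variance $\sigma^2$, the asymptotic efficiency of $\tb$ relative to least squares is $288\,\sigma^2B^2$. For uniform errors this equals $2/3$. The lower bound $2/3$ of [1] (Proposition 4) is therefore attained by a law to which the limit theorem now applies.

\section*{Appendix}

The proof of Theorem \ref{t1} compares $S(\beta+b)$ with $\sum J(u_i,F(\epsilon_i))$, which is essentially the sum used in [1] for $b=0$. The comparison is made through the effect of resampling one observation. It requires a general lemma and three lemmas on stochastically ordered samples.

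Let $V_1,\ldots,V_N$ be independent, with independent copies $V_j'$. For a function $T$ of these variables, let $T^{(j)}$ be its value when $V_j$ is replaced by $V_j'$, and put $\nabla_jT=T-T^{(j)}$. The first lemma uses Stein's method. Comparison with a linear statistic is in the spirit of Chen and Shao ([11]), and the use of resampling differences in that of Chatterjee ([12]). Splitting at $|z|/2$ is a known device for non-uniform bounds; see, for example, [13].

\begin{lemma}\label{l3}
Let $T$ and $W=\sum\xi_j(V_j)$ satisfy $\E T=\E\xi_j(V_j)=0$ and $|\nabla_jT|,|\nabla_jW|\le\delta=10/\sqrt N$ a.s. Put $\Theta=N^{-1/2}\big\|\sum_j|\nabla_j(T-W)|\,\big\|_2$. Then
$$|P\{T\le z\}-\Phi(z)|\le Ke^{-|z|}\big(N^{-1/2}+|\Var W-1|+\Theta\big).$$
\end{lemma}

\begin{proof}
Let $\mathcal F_j=\sigma(V_1,\ldots,V_j)$. The martingale differences of $T$ are $\E(\nabla_jT|\mathcal F_j)$, so Azuma's inequality gives $P\{|T|\ge t\}\le2e^{-t^2/200}$.

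Let $f_z(x)=\sqrt{2\pi}\,e^{x^2/2}\,\Phi(\min(x,z))[1-\Phi(\max(x,z))]$ and $k(x)=xf_z(x)$. Then
\begin{equation}\label{stein}
f_z'(x)=k(x)+\I\{x\le z\}-\Phi(z),
\end{equation}
with the left derivative at $x=z$, and $|f_z|,|f_z'|\le1$ ([14], Lemma 2.3). Consider the four functions $|f_z'|$, $|k|$, $|k'|$ and $|\I\{\cdot\le z\}-\Phi(z)|$. All are at most $1+|x|$. For $|x|\le|z|/2$ they are at most $Ke^{-|z|}$, since there $f_z\le\sqrt{2\pi}\,e^{z^2/8}\Phi(-|z|)$. On $[T-\delta,T+\delta]$ they are therefore bounded by
$$M=Ke^{-|z|}+K(1+|T|)\,\I\{|T|>|z|/2-10\},$$
and the tail bound gives $\|M\|_2\le Ke^{-|z|}$.

Write $\eta_j=\nabla_jW$ and $\rho_j=\nabla_j(T-W)$. Orthogonality of martingale differences, the bound $|\nabla_jf_z(T)|\le\delta M$ and Doob's inequality give
\begin{align*}
|\E(T-W)f_z(T)|&=\Big|\sum_j\E\big[\rho_j\,\E(\nabla_jf_z(T)|\mathcal F_j)\big]\Big|\\
&\le\delta\,\E\Big[\max_j\E(M|\mathcal F_j)\sum_j|\rho_j|\Big]\le20\,\Theta\|M\|_2.
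\end{align*}
By exchangeability of $V_j$ and $V_j'$,
$$\E Wf_z(T)=\tfrac12\sum_j\E\,\eta_j[f_z(T)-f_z(T^{(j)})].$$
Both $T^{(j)}=T-\eta_j-\rho_j$ and $T-\eta_j$ lie within $\delta$ of $T$. Replacing the former by the latter changes the right side by at most $5\Theta\|M\|_2$. Hence
\begin{equation}\label{id}
\Big|\E k(T)-\tfrac12\sum_j\E\,\eta_j^2\int_0^1f_z'(T-s\eta_j)\,ds\Big|\le25\,\Theta\|M\|_2.
\end{equation}
By (\ref{stein}), $f_z'(T-s\eta_j)-k(T)+\Phi(z)$ lies between $\I\{T+\delta\le z\}-\delta M$ and $\I\{T-\delta\le z\}+\delta M$. The variable $\Gamma=\frac12\sum\eta_j^2\le50$ is a sum of independent terms with total mean $\Var W$, so $\|\Gamma-1\|_2\le|\Var W-1|+K/\sqrt N$. Insert the two bounds in (\ref{id}) and replace $\Gamma$ by 1, at a cost of at most $2\|\Gamma-1\|_2\|M\|_2$. The terms $\E k(T)$ cancel. It follows that
$$P\{T\le z-\delta\}-\Phi(z)\qquad\text{and}\qquad\Phi(z)-P\{T\le z+\delta\}$$
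are both at most $Ke^{-|z|}(N^{-1/2}+|\Var W-1|+\Theta)$. To finish, shift $z$ by $\pm\delta$ and use $|\Phi(z\pm\delta)-\Phi(z)|\le K\delta e^{-|z|}$.
\end{proof}

From now on $Z_1,\ldots,Z_N$ are independent, with continuous distribution functions $F_1\ge\cdots\ge F_N$ and ranks $R_i$. Put $r_i=(R_i-\frac12)/N$ and $S=\sum J(u_i,r_i)$. As is customary for rank statistics under alternatives ([15]), let $H=N^{-1}\sum F_i$ and $V_i=H(Z_i)$. The distribution functions $p_i$ of the $V_i$ satisfy $p_i(H(y))=F_i(y)$. Thus $p_1\ge\cdots\ge p_N$ and $\sum p_i(v)=Nv$ on $[0,1]$. In particular the $p_i$ are continuous, and the $V_i$ a.s.\ have the same ranks as the $Z_i$.

Let $X_i$ be uniform on $((i-1)/N,i/N]$, independently of each other and of everything else. Let $\pi_N$ be the empirical measure of the points $(X_i,V_i)$, and $\pi=\E\pi_N$. Both marginals of $\pi$ are uniform. Put
$$\gamma=2\int J\,d\pi,\qquad\varphi(u,v)=p_{\lceil Nu\rceil}(v)-v,\qquad g(v)=\int_0^{w(v)}[\varphi(u,v)-\varphi(1-u,v)]\,du,$$
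with $\varphi(u,v)=0$ for $v\notin[0,1]$. As a function of $u$, $\varphi$ is non-increasing and has integral zero, so $g\ge0$. Integration by parts and (\ref{J2}) give
\begin{equation}\label{gg}
\gamma=-2\iint J_2\,\varphi\,du\,dv=4\int_0^1g(v)\,dv.
\end{equation}
Define
$$\omega(v)=\min\Big\{1,\;g(v)+\Big|\int_{1/2}^v\frac{g(t)}{w(t)}\,dt\Big|\Big\}.$$
By Fubini's theorem, $\int_0^1\omega\le2\int_0^1g=\gamma/2$.

The next lemma takes the place of smoothness assumptions. It shows that, owing to the ordering, $\gamma$ controls every departure from uniformity which matters below.

\begin{lemma}\label{l4}
\begin{enumerate}
\item[i)] For $0<u,v<1$,
$$\int_{w(t)<w(v)}|\varphi(t,v)|\,dt\le2g(v),\qquad|\varphi(u,v)|\le\frac{2g(v)}{\min(w(u),w(v))}.$$
\item[ii)] Let $0<a<c<1$, $s\in\mathbb R$ and $E_s=\{(u,v):a<v\le c,\ u<v-s\}$. Then
$$\big|\pi(E_s)-\tfrac12(c^2-a^2)\big|\le K\big(|s|+\omega(a)+\omega(c)\big).$$
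\item[iii)] For $s>0$, $\pi\{|u-v|\le s\}\le K(s+\sqrt\gamma)$.
\end{enumerate}
Parts ii) and iii) also hold with $1-u$ in place of $u$ in the definitions of the sets.
\end{lemma}

\begin{proof}
i) Fix $v$ and put $m=\varphi(\frac12,v)$. For $t<1/2$,
$$\varphi(t,v)-\varphi(1-t,v)=|\varphi(t,v)-m|+|\varphi(1-t,v)-m|$$
is non-increasing in $t$. Comparing its averages over $(0,w(v))$ and $(0,\frac12)$ gives
$$g(v)/w(v)\ge2\int_0^1|\varphi(t,v)-m|\,dt\ge2|m|.$$
So the integral in i) is at most $g(v)+2w(v)|m|\le2g(v)$. If $\varphi(u,v)\ge0$, then $\varphi(t,v)\ge\varphi(u,v)$ for $t<\min(u,w(v))$, and the second inequality follows from the first. If $\varphi(u,v)<0$, use the other end of the interval.

ii) With $u$ restricted to $(0,1)$, the difference between $\pi(E_s)$ and the area of $E_s$ is
$$\int_{u<c-s}\varphi(u,c)\,du-\int_{u\le a-s}\varphi(u,a)\,du-\int_{a<u+s<c}\varphi(u,u+s)\,du.$$
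Since $\varphi(\cdot,v)$ has integral zero, i) implies $|\int_0^v\varphi(u,v)\,du|\le2g(v)$. The first two terms are therefore bounded, together, by $2g(a)+2g(c)+2|s|$. In the third put $v=u+s$. The points with $w(v)<2|s|$ contribute at most $4|s|$. At the others $w(u)\ge w(v)/2$, so $|\varphi(u,v)|\le4g(v)/w(v)$. The total is at most
$$6|s|+2g(a)+2g(c)+4\int_a^c\frac{g(v)}{w(v)}\,dv.$$
The difference is also at most 1 in absolute value, which allows the truncation in $\omega$. Finally, the area of $E_s$ is within $|s|$ of $(c^2-a^2)/2$.

iii) The measure of the band is at most $2s+\int|\varphi(u,u+s)|\,du+\int|\varphi(u,u-s)|\,du$. Let $\varepsilon>0$, and split each integral according to whether $w(u\pm s)<2s+\varepsilon$. By i) and (\ref{gg}), each is at most $2(2s+\varepsilon)+\gamma/\varepsilon$. Let $\varepsilon\downarrow\sqrt\gamma$.

The proofs of ii) and iii) use only i) and $\int\varphi\,du=0$, and both are invariant under $u\mapsto1-u$.
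\end{proof}

Let $\mathcal A$ be the class of sets $\{v\in I_1,\ u-v\in I_2,\ u+v\in I_3\}$, where $I_1,I_2,I_3$ are intervals, and put
$$\Lambda=\frac1N+\sup_{E\in\mathcal A}|\pi_N(E)-\pi(E)|.$$
The supremum is measurable, since it may be restricted to rational endpoints. For a Vapnik--Chervonenkis class and $N$ independent points, not necessarily identically distributed, the second moment of such a supremum is at most $1/N$ times a constant depending only on the dimension of the class ([16], sections 4 and 7). As $\mathcal A$ is a fixed class of this kind,
\begin{equation}\label{VC}
\|\Lambda\|_2\le K/\sqrt N.
\end{equation}
Note that $|r_i-V_i|\le\Lambda$ and $|X_i-u_i|\le1/(2N)\le\Lambda$ for all $i$.

\begin{lemma}\label{l5}
$|\E S/N-\gamma/2|\le K\big(1/N+\sqrt{\gamma/N}\big)$. Consequently $\gamma\le K(1+|\E S|)/N$.
\end{lemma}

\begin{proof}
The mean of $N^{-1}\sum J(u_i,V_i)$ is within $1/N$ of $\int J\,d\pi=\gamma/2$. Write
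$$J(u_i,r_i)=J(u_i,V_i)+J_2(u_i,V_i)(r_i-V_i)+\varepsilon_i.$$
The middle term has mean at most $1/N$ in absolute value, because $\E(r_i-V_i|V_i)=(\frac12-p_i(V_i))/N$. The remainder satisfies $|\varepsilon_i|\le4\Lambda$. It vanishes unless $u_i$ or $1-u_i$ lies between $V_i$ and $r_i$, and in that case $V_i$ is within $2\Lambda$ of $X_i$ or of $1-X_i$. By Lemma \ref{l4} iii), the proportion of such $i$ is at most $K(\Lambda+\sqrt\gamma)$. So $N^{-1}\sum|\varepsilon_i|\le K\Lambda(\Lambda+\sqrt\gamma)$, and (\ref{VC}) gives the first claim. The second follows from $K\sqrt{\gamma/N}\le\gamma/4+K^2/N$.
\end{proof}

The variables $U_i=p_i(V_i)$ are independent and uniform. Let $S_0=\sum J(u_i,U_i)$.

\begin{lemma}\label{l6}
One has $|\nabla_jS|\le4$, $|\nabla_jS_0|\le2$ and
$$\Big\|\frac1N\sum_j|\nabla_j(S-S_0)|\,\Big\|_2\le K\big(N^{-1/2}+\gamma\big).$$
\end{lemma}

\begin{proof}
Fix $j$, and let $a<c$ be $V_j$ and $V_j'$ in increasing order. Primes denote values after the replacement. For $i\ne j$, $r_i$ changes only if $a<V_i<c$, and all these $r_i$ move by $1/N$ in the same direction. The first two bounds follow, as $J$ is 2-Lipschitz and bounded by 1.

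For such an $i$ let $I_i$ be the interval with ends $r_i$ and $r_i'$. By (\ref{J2}), these indices contribute to $\nabla_jS$ the amount
\begin{equation}\label{others}
\pm2\Big[\sum_i\int_{I_i}\I\{1-u_i<t\}\,dt-\sum_i\int_{I_i}\I\{u_i<t\}\,dt\Big].
\end{equation}
Every $t\in I_i$ is within $2\Lambda$ of $V_i$. So the second sum lies between $\pi_N(E_{3\Lambda})-1/N$ and $\pi_N(E_{-3\Lambda})$, with $E_s$ as in Lemma \ref{l4} ii). That lemma holds for all $a,c,s$, and $E_s\in\mathcal A$. The sum is therefore within $K(\Lambda+\omega(a)+\omega(c))$ of $(c^2-a^2)/2$. The same is true of the first sum, by the reflected version of the lemma. Hence (\ref{others}) is at most $K(\Lambda+\omega(V_j)+\omega(V_j'))$ in absolute value.

For the index $j$ itself, $|r_j-V_j|\le\Lambda$ and $|r_j'-V_j'|\le\Lambda$. Thus
$$|J(u_j,r_j)-J(u_j,U_j)|\le K\Lambda+\zeta_j,\qquad\zeta_j=|J(X_j,V_j)-J(X_j,U_j)|,$$
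and likewise after the replacement, with $X_j$ unchanged. Setting $\chi_j=\omega(V_j)+\zeta_j$, one obtains
\begin{equation}\label{point}
|\nabla_j(S-S_0)|\le K(\Lambda+\chi_j+\chi_j').
\end{equation}

The events $\{V_j\le v\}$ and $\{U_j\le p_j(v)\}$ coincide a.s., so $\E|\I\{V_j\le v\}-\I\{U_j\le v\}|=|p_j(v)-v|$. By (\ref{J2}), Lemma \ref{l4} i) and (\ref{gg}),
$$\frac1N\sum_j\E\zeta_j\le\iint|J_2|\,|\varphi|\,du\,dv\le4\int_0^1g=\gamma.$$
Also $N^{-1}\sum\E\omega(V_j)=\int_0^1\omega\le\gamma/2$. The $\chi_j$ are independent and take values in $[0,3]$, and their sum has mean $m\le3N\gamma/2$. Hence $\|\sum\chi_j\|_2\le m+\sqrt{3m}\le3N\gamma+1$. The same holds for the $\chi_j'$. Sum (\ref{point}) over $j$ and use (\ref{VC}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $b\le0$. The variables $Z_i=\epsilon_i-bd_i$ have the distribution functions $F_i(y)=F(y+bd_i)$, which are non-increasing in $i$. For them $S=S(\beta+b)$ and $H=H_b$. For $u<1/2$ one has $b\,d(u)\ge0\ge b\,d(1-u)$, so $g(H(y))$ is the inner integral in (\ref{gamma}). By (\ref{gg}), $\gamma=\gamma_N(b)$. Lemma \ref{l5} now gives (\ref{mean}), and also
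$$\gamma\le K(1+|h_N(b)|)/\sqrt N.$$

Apply Lemma \ref{l3} to $T=\sqrt{6/N}\,(S-\E S)$ and $W=\sqrt{6/N}\,S_0$. The summands of $W$ are centred, and
$$\Var W=\frac6N\sum_i\int_0^1J^2(u_i,v)\,dv$$
is within $K/N$ of $6\iint J^2=1$. By Lemma \ref{l6}, the differences of $T$ and $W$ are at most $4\sqrt{6/N}<10/\sqrt N$, and $\Theta\le K(N^{-1/2}+\gamma)$. This proves (\ref{BE}).

For $b>0$, apply what has been proved to the errors $-\epsilon_i$ and to $-b$. This reverses the ranks, changes the signs of $S$ and $h_N$, and leaves (\ref{gamma}) unchanged. The symmetry of $\Phi$ and a passage to one-sided limits in $z$ give (\ref{BE}) and (\ref{mean}) in this case too.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

[1] \textsc{D. M. Cifarelli}, \textit{La stima del coefficiente di regressione mediante l'indice di cograduazione di Gini.} Rivista di matematica per le scienze economiche e sociali, \textit{1}, 1978, pp. 7--38. English translation: arXiv:1411.4809.

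[2] \textsc{H. Theil}, \textit{A rank-invariant method of linear and polynomial regression analysis, I, II, III.} Nederl. Akad. Wetensch. Proc., \textit{53}, 1950, pp. 386--392, 521--525, 1397--1412.

[3] \textsc{P. K. Sen}, \textit{Estimates of the regression coefficient based on Kendall's tau.} J. Amer. Statist. Assoc., \textit{63}, 1968, pp. 1379--1389.

[4] \textsc{C. G. Borroni} and \textsc{D. M. Cifarelli}, \textit{Some maximum-indifference estimators for the slope of a univariate linear model.} J. Nonparametr. Stat., \textit{28}, 2016, pp. 395--412.

[5] \textsc{E. Bolthausen}, \textit{An estimate of the remainder in a combinatorial central limit theorem.} Z. Wahrsch. Verw. Gebiete, \textit{66}, 1984, pp. 379--386.

[6] \textsc{M. Hu\v skov\'a}, \textit{The rate of convergence of simple linear rank statistics under hypothesis and alternatives.} Ann. Statist., \textit{5}, 1977, pp. 658--670.

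[7] \textsc{H. Peng}, \textsc{S. Wang} and \textsc{X. Wang}, \textit{Consistency and asymptotic distribution of the Theil--Sen estimator.} J. Statist. Plann. Inference, \textit{138}, 2008, pp. 1836--1850.

[8] \textsc{J. Sarathy} and \textsc{S. Vadhan}, \textit{Analyzing the differentially private Theil--Sen estimator for simple linear regression.} arXiv:2207.13289.

[9] \textsc{J. L. Hodges} and \textsc{E. L. Lehmann}, \textit{Estimates of location based on rank tests.} Ann. Math. Statist., \textit{34}, 1963, pp. 598--611.

[10] \textsc{W. Hoeffding}, \textit{A combinatorial central limit theorem.} Ann. Math. Statist., \textit{22}, 1951, pp. 558--566.

[11] \textsc{L. H. Y. Chen} and \textsc{Q.-M. Shao}, \textit{Normal approximation for nonlinear statistics using a concentration inequality approach.} Bernoulli, \textit{13}, 2007, pp. 581--599.

[12] \textsc{S. Chatterjee}, \textit{A new method of normal approximation.} Ann. Probab., \textit{36}, 2008, pp. 1584--1610.

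[13] \textsc{N. T. Dung}, \textsc{L. Vi} and \textsc{P. T. P. Thuy}, \textit{Non-uniform Berry--Esseen bounds via Malliavin--Stein method.} arXiv:2409.01550.

[14] \textsc{L. H. Y. Chen}, \textsc{L. Goldstein} and \textsc{Q.-M. Shao}, \textit{Normal approximation by Stein's method.} Springer, Heidelberg, 2011.

[15] \textsc{J. H\'ajek}, \textit{Asymptotic normality of simple linear rank statistics under alternatives.} Ann. Math. Statist., \textit{39}, 1968, pp. 325--346.

[16] \textsc{D. Pollard}, \textit{Empirical processes: theory and applications.} Institute of Mathematical Statistics, Hayward, 1990.

\endgroup
\end{document}
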